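# Incremental Autonomous Exploration without Layers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration (AX), a learner must find the incrementally $L$-controllable states of an unknown, possibly infinite MDP, together with a near-optimal policy for reaching each one. Chen, Tirinzoni, Lazaric and Pirotta (2023) solve this problem with leading-order sample complexity $\tilde O(LS\Gamma A/\epsilon^2)$. Here $S$ counts the incrementally $L(1+\epsilon)$-controllable states, $\Gamma$ is their branching factor, and $A$ counts the actions. They remove $\Gamma$ under an identifiability assumption. We give one short proof of both guarantees, using an algorithm that repeatedly solves an empirical shortest path problem and tests the solution. The proof also removes $\Gamma$ without the assumption, which answers a question of theirs, and lowers the power of the logarithm from twelve to two. Its main step is a union bound over the orders in which states can be discovered, taken after summing the estimation errors of all state-action pairs.

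**Table 1.** Leading terms in $1/\epsilon$, up to logarithms. Earlier bounds are quoted from Chen et al. (2023). Section 2 gives the notation.

| Algorithm | Sample complexity | Objective | Infinite state space |
|---|---|---|---|
| UcbExplore (Lim & Auer, 2012) | $L^3S\Gamma A/\epsilon^3$ | $\mathrm{AX}_L$ | no |
| DisCo (Tarbouriech et al., 2020) | $L^3S\Gamma A/\epsilon^2$ | $\mathrm{AX}^\star$ | no |
| VALAE (Cai et al., 2022) | $LS^\to_{2L}A/\epsilon^2$ | $\mathrm{AX}^\star$ | no |
| LAE (Chen et al., 2023) | $LS\Gamma A/\epsilon^2$ | $\mathrm{AX}^+$ | yes |
| LAE, assuming identifiability | $LSA/\epsilon^2$ | $\mathrm{AX}^+$ | yes |
| **Algorithm 1** | $LSA/\epsilon^2$ | $\mathrm{AX}^+$ | yes |
| Lower bound (Cai et al., 2022) | $LSA/\epsilon^2$ | $\mathrm{AX}_L$ | – |

## 1. Introduction

An agent that receives no reward can still learn to move around its environment, using the places it can already reach to find new ones. Lim and Auer (2012) formalized this task as *autonomous exploration*. After improvements by Tarbouriech et al. (2020) and Cai et al. (2022), Chen et al. (2023) obtained multiplicative optimality guarantees at a cost independent of the size of the state space. Their argument tracks a layered decomposition of the controllable states and contains several separate regret analyses. We know of no later simplification or improvement.

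This paper contributes the following.

- We prove the main guarantee of Chen et al. (their Corollary 5) with a simpler algorithm. A single lemma about one policy test replaces the regret analyses, and it serves both for discovering states and for improving policies.
- We show that reusing samples while the set of known states grows costs only a logarithmic factor. Neither the branching factor nor identifiability enters the proof.
- We use a concentration inequality that requires no bound on the number of states. The learner therefore does not have to guess $S$, filter candidate goals, or test reachability.

**Related Work.** Admitting a state after testing an optimistic policy goes back to Lim and Auer (2012). From Cai et al. (2022) and Chen et al. (2023) we keep the minimum sample count for each pair, the comparison of rollouts with the planned value, and the second phase on fresh samples.

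Our planner adapts the *quasi-optimism* of Lee and Oh (2025) from finite horizons to shortest paths. The bonus proportional to $1/n$ and the argument behind Lemma 4 are their ideas. Bonuses of this order also appear in Ménard et al. (2021). Summing deviations over state-action pairs before a union bound is the device that Zhang et al. (2024) apply to profiles of visit counts. We apply it to discovery orders. The total variance bound and the comparison of planned with optimal values are standard (see Azar et al., 2017). The only results we use without proof are textbook facts, stated where they are needed.

## 2. Preliminaries

An MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, an initial state $s_0$, and unknown transition laws $P_{s,a}$. As in the earlier work, we assume the following.

**Assumption 1.** An action RESET leads from every state to $s_0$ with probability one.

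A policy is a map $\pi:\mathcal S\to\mathcal A$. It is *restricted on* $\mathcal X$ if it plays RESET outside $\mathcal X$. Let $V^\pi_g(s)$ be the expected time that $\pi$ takes to reach $g$ from $s$. Let $V^\star_{\mathcal X,g}(s)$ be its minimum over policies restricted on $\mathcal X$. Enlarging $\mathcal X$ cannot increase this minimum.

**Definition 1 (Lim & Auer, 2012).** For a partial order $\prec$ on $\mathcal S$, build $\mathcal S_L^\prec$ recursively. It contains $s_0$, and it contains $g$ if $V^\star_{\mathcal X,g}(s_0)\le L$ for $\mathcal X=\{s\in\mathcal S_L^\prec:s\prec g\}$. The *incrementally $L$-controllable* states form the set $\mathcal S_L^\to=\bigcup_\prec\mathcal S_L^\prec$.

The learner must return a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies $(\pi_g)_{g\in\mathcal K}$. Its sample complexity is the number of steps it takes. The objectives $\mathrm{AX}_L$, $\mathrm{AX}^\star$ and $\mathrm{AX}^+$ require, for all $g\in\mathcal S_L^\to$, that $V_g^{\pi_g}(s_0)$ be at most
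$$L(1+\epsilon),\qquad V^\star_{\mathcal S_L^\to,g}(s_0)+L\epsilon,\qquad (1+\epsilon)V^\star_{\mathcal S_L^\to,g}(s_0),$$
respectively. The last implies the other two.

**Other notation.** Put $S_L^\to=|\mathcal S_L^\to|$. Throughout, $S$ means $S^\to_{L(1+\epsilon)}$. The branching factor $\Gamma$ is the largest number of successors in $\mathcal S^\to_{L(1+\epsilon)}$ of a pair in $\mathcal S^\to_{L(1+\epsilon)}\times\mathcal A$. We write $pf$ and $\operatorname{Var}_p f$ for the mean and variance of $f$ under $p$, $\|f\|$ for the supremum norm, and $\operatorname{sp}f=\sup f-\inf f$. The symbol $\lesssim$ hides absolute constants only.

Consider a finite shortest path problem with positive costs in which some policy reaches the goal almost surely from every state. Its optimal value satisfies the Bellman equation and is attained by a greedy policy (Bertsekas & Tsitsiklis, 1991). Our problems become finite on merging the states where RESET is forced. Because of RESET, the result applies whenever the optimal value at $s_0$ is finite, and no other optimal value exceeds that one by more than 1.

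### 2.1 A Sequential Description of $\mathcal S_L^\to$

An *$L$-chain* is a finite sequence of distinct states $x_1=s_0,x_2,\dots$ with $V^\star_{\{x_1,\dots,x_i\},x_{i+1}}(s_0)\le L$ for every $i$. The next lemma is essentially Proposition 6 of Lim and Auer (2012).

**Lemma 1.** *Every $L$-chain lies in $\mathcal S_L^\to$, and some $L$-chain lists all of $\mathcal S_L^\to$.*

*Proof.* For the first claim, let $\prec$ be the order of the chain.

Put $H=\lceil 2L\rceil$. If $V_g^\pi(s_0)\le L$, then $\pi$ visits $g$ within $H$ steps with probability at least $1/2$. Uniformly random actions then do so with probability at least $A^{-H}/2$. At most $2(H+1)A^H$ states have this property, so $\mathcal S_L^\to$ is finite.

Concatenating chains and deleting repetitions gives a chain. By induction along $\prec$, every member of $\mathcal S_L^\prec$ lies on a chain: concatenate chains for its predecessors and append it if it is absent. One more concatenation covers $\mathcal S_L^\to$. ∎

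## 3. $\mathrm{AX}^+$ through Planning and Testing

The learner keeps a set $\mathcal K$ of known states and a policy $\pi_s$ for each $s\in\mathcal K$. Let $k=|\mathcal K|$, and let $t$ be one plus the number of steps taken so far. Set
$$\alpha=\frac{\epsilon}{30},\qquad B=5L,\qquad \lambda=\frac{\alpha}{B},\qquad u_t=\frac{100At^4}{\delta},\qquad \iota=36\log u_t .$$
The counts $n(s,a)$ and empirical laws $\hat P_{s,a}$ use all transitions of the current phase. A *rollout* of $(\pi,g)$ plays RESET and then follows $\pi$ until it reaches $g$. Its length excludes the initial RESET.

There are three subroutines.

- **Fill.** While some $(s,a)\in\mathcal K\times\mathcal A$ has $n(s,a)<(12Bk+1/\alpha)^2\iota$, with $\iota$ at its current value, roll out $(\pi_s,s)$ and play $a$.
- **Plan$(g)$.** Solve the following shortest path problem with goal $g$. At $s\in\mathcal K\setminus\{g\}$, action $a$ has transition law $\hat P_{s,a}$ and cost $1-b(s,a)$, where
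$$b(s,a)=\frac{\iota}{\lambda\, n(s,a)}.$$
Outside $\mathcal K\cup\{g\}$, the only action is RESET, at cost 1. Call the optimal value $v_g$ and a greedy policy $\hat\pi_g$, with $\hat\pi_g(g)=\text{RESET}$.
- **Test$(g)$.** Fix $m=\lceil100\iota/\alpha^2\rceil$ and make $m$ rollouts of $(\hat\pi_g,g)$. Let $\hat\tau$ be their mean length. The test *passes* if $(1-9\alpha)\hat\tau\le v_g(s_0)$. In that case set $\pi_g\leftarrow\hat\pi_g$.

> **Algorithm 1.** Input: $L\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1)$.
>
> 1. Set $\mathcal K=\{s_0\}$ and $\pi_{s_0}\equiv\text{RESET}$.
> 2. *Discovery.* Run Fill, then Plan$(g)$ for each observed $g\notin\mathcal K$. If some such $g$ has $v_g(s_0)\le(1+8\alpha)L$, test one of them, add it to $\mathcal K$ if it passes, and repeat this step.
> 3. *Consolidation.* Discard all samples. For each $g\in\mathcal K\setminus\{s_0\}$, repeat Fill, Plan$(g)$, Test$(g)$ until the test passes.
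> 4. Return $\mathcal K$ and $(\pi_g)_{g\in\mathcal K}$.

Since $(x+y)^2\ge4xy$, Fill ensures $b\le1/(48k)$. Each call to Plan is therefore an ordinary positive-cost problem on at most $k+2$ states. An unobserved goal has $v_g(s_0)=\infty$, so omitting it in step 2 changes nothing.

**Theorem 1.** *Let $\mathcal S$ be countable, $L\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 stops after*
$$O\!\left(\Big(\frac{LSA}{\epsilon^2}+L^3S^3A\Big)\log^2\frac{2LSA}{\epsilon\delta}\right)$$
*steps and returns a set $\mathcal K$ and policies restricted on $\mathcal K$ such that*
$$\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{L(1+\epsilon)},\qquad V_g^{\pi_g}(s_0)\le(1+\epsilon)V^\star_{\mathcal K,g}(s_0)\quad\text{for all }g\in\mathcal K.$$

The first term dominates when $\epsilon\le1/(LS)$, and it matches the lower bound in Table 1 up to logarithms.

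### 3.1 Proof Sketch

The appendices contain the complete proof. The planner is optimistic up to a factor $1+8\alpha$ (Lemma 4), and a policy that passes its test nearly achieves its planned value. This gives correctness. The cost of Fill and of passed tests follows by counting.

A test can fail only if its rollouts meet an average estimation error of at least $\alpha$ per step (Lemma 6). The error at $(s,a)$ is at most $(2\iota+Z_{s,a})/(\lambda n(s,a))$. Here $Z_{s,a}$ measures how badly the samples of that pair estimate the functions $V^\star_{\mathcal K,g}$ that arise during the run. Summing $1/n$ over visits shows that failed tests take about $L\epsilon^{-2}\sum_{s,a}(\iota+Z_{s,a})$ steps.

The difficulty is that $\mathcal K$ depends on the samples, so a union bound for a single $Z_{s,a}$ loses a factor $S$. However, all the sets $\mathcal K$ in a run are prefixes of one ordering of $\mathcal S^\to_{L(1+\epsilon)}$. For a fixed ordering, the $Z_{s,a}$ are independent with exponential tails, and their sum is $\tilde O(SA)$. A union bound over orderings adds only $O(S\log S)$ *to the sum* (Lemma 2).

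### 3.2 Comparisons

Corollary 5 of Chen et al. (2023) gives the same output guarantee with sample complexity
$$O\!\left(\Big(\frac{LMA}{\epsilon^2}+\frac{LSA}{\epsilon}+L^3S^3A\Big)\log^{12}\frac{LSA}{\epsilon\delta}\right).$$
In general $M=\Gamma S\ge S$. Under their identifiability assumption, $M=S_L^\to$. That assumption implies $V^\star_{\mathcal S_L^\to,g}(s_0)>L(1+\epsilon)$ for all $g\notin\mathcal S_L^\to$, so no $L(1+\epsilon)$-chain leaves $\mathcal S_L^\to$ and $M=S$. Theorem 1 thus gives both cases, including their lower-order terms, with Algorithm 1 in place of LAE.

Their intermediate results for finite state spaces and for a given set $\mathcal K$ have lower-order terms $LS^2A/\epsilon+L^3S^2A$. Their main result does not retain these terms, and we do not claim them.

## 4. Conclusion

Planning with an inverse-count bonus and testing the result achieves $\mathrm{AX}^+$ in countable MDPs, with the minimax leading term and no identifiability assumption. We leave open how far the $\epsilon$-independent term $L^3S^3A$ can be reduced.

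## References

- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Bertsekas, D. P. and Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Cai, H., Ma, T., and Du, S. S. Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. *ICML*, 2022. arXiv:2205.10729.
- Chen, L., Tirinzoni, A., Lazaric, A., and Pirotta, M. Layered state discovery for incremental autonomous exploration. *ICML*, 2023. arXiv:2302.03789.
- Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025. arXiv:2503.00810.
- Lim, S. H. and Auer, P. Autonomous exploration for navigating in MDPs. *COLT*, 2012.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
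- Tarbouriech, J., Pirotta, M., Valko, M., and Lazaric, A. Improved sample complexity for incremental autonomous exploration in MDPs. *NeurIPS*, 2020. arXiv:2012.14755.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. *COLT*, 2024. arXiv:2307.13586.

## A. Notation

**Sample rows.** For each phase and each pair $(s,a)$, draw in advance a *row* $y_1,y_2,\dots$ of samples from $P_{s,a}$, all independent. The $j$-th play of $(s,a)$ in that phase leads to $y_j$. This does not change the law of the run. For $\operatorname{sp}f\le1/\lambda$, define
$$Z_{s,a}(f)=\sup_{n\ge0}\sum_{j=1}^n\Big[\lambda\big(P_{s,a}f-f(y_j)\big)-\lambda^2\operatorname{Var}_{P_{s,a}}f\Big]\ \ge0 .$$
Dropping the subscripts, at all times of the phase we have
$$(P-\hat P)f\le\lambda\operatorname{Var}f+\frac{Z(f)}{\lambda n}.\tag{1}$$
For fixed $f$, the exponential of the sum is a supermartingale, because $e^x\le1+x+x^2$ for $|x|\le1$. Ville's inequality says that a nonnegative supermartingale started at 1 ever exceeds $x$ with probability at most $1/x$. Hence
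$$\Pr(Z(f)>z)\le e^{-z},\qquad \mathbb E\,e^{Z(f)/2}\le2.\tag{2}$$

**Sums along a policy.** Once a policy $\pi$ and a goal $g$ are fixed, we evaluate $P,\hat P,\operatorname{Var},n,b$ at $(s,\pi(s))$ and regard them as functions of $s\ne g$. Let $Y_0,Y_1,\dots$ be the trajectory and $\tau$ the hitting time of $g$. If $f$ is bounded, $f(g)=0$ and $\mathbb E_s\tau<\infty$, telescoping gives
$$f(s)=\mathbb E_s\sum_{j<\tau}(f-Pf)(Y_j).\tag{3}$$
The condition $\mathbb E_s\tau<\infty$ is automatic if $f-Pf$ is bounded below by a positive constant, as one sees by stopping at $\min\{\tau,j\}$ and letting $j\to\infty$. These statements also hold in the empirical model.

Write $\langle c\rangle=\mathbb E_{s_0}\sum_{j<\tau}c(Y_j)$, in the true model. Applying (3) to $f^2$ gives $\langle P(f^2)\rangle\le\langle f^2\rangle$. Therefore
$$\langle\operatorname{Var}f\rangle\le\langle f^2-(Pf)^2\rangle\le2\|f\|\,\langle|f-Pf|\rangle.\tag{4}$$

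**One test.** When discussing Test$(g)$, we freeze $\mathcal K,\iota,n,\hat P$ at its start and write
$$\pi=\hat\pi_g,\qquad v=v_g,\qquad W=V_g^\pi,\qquad V=V^\star_{\mathcal K,g},\qquad\bar\tau=W(s_0)=\langle1\rangle.$$
On $\mathcal K\setminus\{g\}$, define the *local error*
$$\xi=\min\Big\{1,\ 2b+\big((P-\hat P)V-\lambda\operatorname{Var}V\big)_+\Big\}.$$
Set $\xi=0$ elsewhere, and everywhere if $V$ is infinite. This function is determined before the test begins. Let $\hat\xi$ be the average of $\sum_{j<\tau}\xi(Y_j)$ over the $m$ rollouts.

## B. Concentration Events

Let $\sigma$ be an ordering of $\mathcal S^\to_{L(1+\epsilon)}$ that starts with $s_0$. Let $\mathcal F_\sigma$ consist of the functions $V^\star_{\mathcal X,g}$ of norm at most $B$, where $\mathcal X$ is a nonempty prefix of $\sigma$ and $g\in\mathcal S\setminus\{s_0\}$. Put $Z^\sigma_{s,a}=\max_{f\in\mathcal F_\sigma}Z_{s,a}(f)$, with $\max\emptyset=0$.

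**Lemma 2 (All orderings at once).** *In each phase, with probability at least $1-\delta/10$, every $\sigma$ satisfies*
$$\sum_{(s,a)\in\mathcal S^\to_{L(1+\epsilon)}\times\mathcal A}Z^\sigma_{s,a}\lesssim SA\log\frac{2LSA}{\delta}.$$

*Proof.* Suppose $V^\star_{\mathcal X,g}\in\mathcal F_\sigma$. An optimal rollout enters $g$ exactly once and has expected length at most $B$. So $P_{s,a}(g)\ge1/B$ for some $(s,a)\in\mathcal X\times\mathcal A$. Each prefix thus admits at most $BSA$ goals, and $|\mathcal F_\sigma|\le BS^2A$.

For fixed $\sigma$, the variables $Z^\sigma_{s,a}$ depend on different rows, so they are independent. By (2), $\mathbb E\exp(Z^\sigma_{s,a}/2)\le2BS^2A$. Markov's inequality and a union bound give
$$\Pr\Big(\exists\sigma:\ \sum_{s,a}Z^\sigma_{s,a}>z\Big)\le S!\,(2BS^2A)^{SA}e^{-z/2}.$$
Take $z=2S\log S+2SA\log(2BS^2A)+2\log(10/\delta)$. ∎

Optimism is needed only for the following *comparison pairs* $(\mathcal X,g)$.

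- In discovery, they are the pairs $(\{x_1,\dots,x_i\},x_{i+1})$ from one fixed $L$-chain listing $\mathcal S_L^\to$.
- In consolidation, they are the pairs $(\mathcal K,g)$ with $g\in\mathcal K\setminus\{s_0\}$ and $\|V^\star_{\mathcal K,g}\|\le B$.

In both cases $\|V^\star_{\mathcal X,g}\|\le B$, and the pairs are independent of the rows of their phase. Define
$$\varphi(x)=(1+8\alpha)x-4\lambda x^2,\qquad\text{so that }1\le\varphi'\le2\text{ on }[0,B].$$

**Lemma 3.** *With probability at least $1-\delta$, the following hold in both phases.*

- **(E1)** *After every Fill, for every pair in $\mathcal K\times\mathcal A$, every $g$, and every $f$ constant outside $\mathcal K\cup\{g\}$,*
$$|(P-\hat P)f|\le2\sqrt{h\operatorname{Var}f}+h\operatorname{sp}f,\qquad h=k\iota/n=\lambda kb.$$
- **(E2)** *For every comparison pair and every $(s,a)\in\mathcal X\times\mathcal A$, we have $Z_{s,a}(-\varphi\circ V^\star_{\mathcal X,g})\le\log u_{|\mathcal X|}$.*
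- **(E3)** *The bound of Lemma 2 holds.*
- **(E4)** *Every Fill rollout with $\|V_s^{\pi_s}\|\le B$ has length at most $4B\iota$. Every test with $\|W\|\le3\bar\tau<\infty$ has $|\hat\tau-\bar\tau|\le\alpha\bar\tau$ and $|\hat\xi-\langle\xi\rangle|\le\alpha\bar\tau$.*

*Proof.* We use Lemmas 7 and 8, two general inequalities proved in Appendix E.

(E1) Until a state joins $\mathcal K$, only RESET is played there, and the RESET row is constant. Conditioning on the identity of the $i$-th state to join therefore leaves the law of its rows unchanged. Apply Lemma 7 to the first $n$ entries of each such row, with $u=100Ai^2n^2/\delta$. This yields (E1), since $k+1\le2k$, and since $i,n\le t$ gives $u\le u_t$. The failure probability is at most $2\sum_{i,n\ge1}9\delta/(100i^2n^2)<\delta/2$.

(E2) By (2), the failure probability is at most $\sum_i iA/u_i$ in discovery. Given $\mathcal K$, it is at most $k^2A/u_k\le\delta/100$ in consolidation. The total is less than $\delta/10$.

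(E3) The failure probability is at most $\delta/5$.

(E4) At most one test or Fill rollout starts at each time $t$. Condition on the past and apply Lemma 8 with $z=\iota$. For Fill, take $c=1$ and one rollout. For a test, take $c=1$ and $c=\xi$, and note that $2\sqrt{\iota/m}+\iota/m\le\alpha/3$. The failure probability is at most $\sum_t4/u_t<\delta/10$. ∎

Appendices C and D assume (E1)–(E4) and need no further probability estimates.

## C. Analysis of Plan

**Lemma 4 (Quasi-optimism).** *Let $(\mathcal X,g)$ be a comparison pair of the current phase with $\mathcal X\subseteq\mathcal K$. After Fill, $v_g(s_0)\le(1+8\alpha)V^\star_{\mathcal X,g}(s_0)$.*

*Proof.* Put $U=V^\star_{\mathcal X,g}$ and $w=\varphi\circ U$. Follow an optimal policy restricted on $\mathcal X$, so that $PU=U-1$ off $g$. This policy is available to Plan. Since $1\le\varphi'\le2$,
$$Pw=\varphi(U-1)-4\lambda\operatorname{Var}U\le w-1-\lambda\operatorname{Var}w.$$
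On $\mathcal X\setminus\{g\}$, apply (1) to $-w$. By (E2) and $|\mathcal X|\le t$,
$$\hat Pw\le Pw+\lambda\operatorname{Var}w+b\le w-(1-b).$$
Outside $\mathcal X\cup\{g\}$ the policy plays RESET, whose transition is exact in the planner's model and whose cost is at most 1. In that model, the expected decrease of $w$ is therefore at least the cost of every step. By (3), $v_g(s_0)\le w(s_0)\le(1+8\alpha)U(s_0)$. ∎

**Lemma 5 (Coarse accuracy).** *Consider a test with $v(s_0)\le3L$. Put $\eta=1/(5\sqrt k)$ and $\rho=1+Pv-v$. Then $|\rho|\le\eta$ off $g$, and*
$$(1-\eta)W\le v\le(1+\eta)V\le(1+\eta)W,\qquad\|W\|\le\min\{B,3\bar\tau\}.$$

*Proof.* We have $0\le v\le1+v(s_0)\le4L$. Fill ensures $h\le1/(144B^2k)$. By (E1), every pair in $\mathcal K\times\mathcal A$ satisfies
$$b+|(P-\hat P)v|\le b+B\sqrt h+Bh\le\frac1{48k}+\frac1{6\sqrt k}\le\eta.$$
Outside $\mathcal K$ the planner's model is exact. Its Bellman equation thus gives $|\rho|\le\eta$, and also $v(s)\le1+\eta+P_{s,a}v$ for every available action $a$ at $s\ne g$.

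Apply (3) to $v$, first along $\pi$ and then along an optimal policy restricted on $\mathcal K$. This yields $(1-\eta)W\le v$ and $v\le(1+\eta)V$. The inequality $V\le W$ holds by definition. Finally, $\|W\|\le\frac54(1+v(s_0))$. This is at most $B$. It is also at most $3\bar\tau$, since $v(s_0)\le\frac65\bar\tau$ and $\bar\tau\ge1$. ∎

## D. Analysis of Algorithm 1

### D.1 Analysis of One Test

**Lemma 6.** *Consider a test with $v(s_0)\le3L$. If it passes, then $\bar\tau\le v(s_0)/(1-10\alpha)$. If it fails, then $\hat\xi\ge\alpha\hat\tau$.*

*Proof.* Lemma 5 allows us to use (E4). A pass gives $(1-9\alpha)(1-\alpha)\bar\tau\le v(s_0)$, which proves the first claim.

For the second, put $\Delta=v-V$ and $\gamma=1+PV-V\ge0$. By Lemma 5 and (3),
$$\|\Delta\|\le\eta B,\qquad\langle\gamma\rangle=\bar\tau-V(s_0)\le2\eta\bar\tau.$$
We have $V-PV=1-\gamma$ and $\Delta-P\Delta=\gamma-\rho$. Two applications of (4) give
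$$\langle\operatorname{Var}V+k\operatorname{Var}\Delta\rangle\le2B(1+2\eta)\bar\tau+k\cdot2\eta B\cdot3\eta\bar\tau\le4B\bar\tau.\tag{5}$$

On $\mathcal K\setminus\{g\}$, the planner's Bellman equation reads
$$\rho=b+(P-\hat P)V+(P-\hat P)\Delta.$$
Since $h\operatorname{sp}\Delta\le\lambda kbB\le\alpha$, (E1) bounds the last term by
$$2\sqrt{\lambda kb\operatorname{Var}\Delta}+\alpha\le\lambda k\operatorname{Var}\Delta+b+\alpha.$$
Together with $\rho\le1$, this shows that
$$\rho\le\xi+\alpha+\lambda(\operatorname{Var}V+k\operatorname{Var}\Delta).$$
The same inequality holds outside $\mathcal K\cup\{g\}$, where $\rho=0$. Sum it along $\pi$, using (3), (5) and $\lambda B=\alpha$:
$$\bar\tau-v(s_0)=\langle\rho\rangle\le\langle\xi\rangle+5\alpha\bar\tau.$$
By (E4), $\hat\tau-v(s_0)\le\hat\xi+7\alpha\bar\tau\le\hat\xi+8\alpha\hat\tau$. If the test fails, the left side exceeds $9\alpha\hat\tau$. ∎

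### D.2 Proof of Theorem 1

**Correctness.** The choice of $\alpha$ gives $(1+8\alpha)/(1-10\alpha)\le1+\epsilon$.

Every discovery test has $v(s_0)\le(1+8\alpha)L\le3L$. By Lemma 6, each admitted state is reached in expected time at most $(1+\epsilon)L$ by a policy restricted on the earlier ones. The order of admission is thus an $L(1+\epsilon)$-chain, and $\mathcal K\subseteq\mathcal S^\to_{L(1+\epsilon)}$ at all times.

Suppose $\mathcal S_L^\to\not\subseteq\mathcal K$, and let $g$ be the first state of the fixed $L$-chain that is missing from $\mathcal K$. Lemma 4 gives $v_g(s_0)\le(1+8\alpha)L$. So discovery cannot end until $\mathcal S_L^\to\subseteq\mathcal K$.

In consolidation, every goal has $V^\star_{\mathcal K,g}(s_0)\le2L$, so $(\mathcal K,g)$ is a comparison pair. Lemma 4 gives
$$v(s_0)\le(1+8\alpha)V^\star_{\mathcal K,g}(s_0)\le3L.$$
By Lemma 6, the policy that passes satisfies $V_g^{\pi_g}(s_0)\le(1+\epsilon)V^\star_{\mathcal K,g}(s_0)$.

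In particular, Lemmas 5 and 6 apply to every test, and every stored policy satisfies $\|V_s^{\pi_s}\|\le B$.

**Sample complexity.** By (E4), every test and every iteration of Fill ends. Let $T$ be the value of $t$ at the end of any one of them, and put $\ell=\log(2LSAT/\delta)$. Up to time $T$ we have $\iota\lesssim\ell$. We count three kinds of steps.

*Fill.* In each phase, each of at most $SA$ pairs needs $O((L^2S^2+\epsilon^{-2})\ell)$ iterations. Each iteration takes $O(L\ell)$ steps. The total is $O((L^3S^3A+LSA/\epsilon^2)\ell^2)$.

*Passed tests.* Any test takes
$$m(1+\hat\tau)\le2m\hat\tau\le4mB\lesssim L\ell/\epsilon^2\tag{6}$$
steps, and at most $2S$ tests pass.

*Failed tests.* Extend the order of admission to an ordering $\sigma$ of $\mathcal S^\to_{L(1+\epsilon)}$. In every test $V\in\mathcal F_\sigma$, so (1) gives $\xi\le(2\iota+Z^\sigma)/(\lambda n)$. Suppose a failed test plays the pair $(s,a)$ exactly $\nu(s,a)$ times. By Lemma 6, its number of steps is at most
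$$2m\hat\tau\le\frac{2m\hat\xi}{\alpha}\lesssim\frac{L}{\epsilon^2}\sum_{(s,a)\in\mathcal K\times\mathcal A}(\ell+Z^\sigma_{s,a})\frac{\nu(s,a)}{n(s,a)}.$$
This bound on the number of steps remains valid with $\min\{1,\nu/n\}$ in place of $\nu/n$: if any ratio exceeds 1, use (6) instead. Moreover,
$$\min\{1,\nu/n\}\le\log_2(n+\nu)-\log_2 n.$$
For a fixed pair, these increments sum to at most $\log_2T$ over the tests of a phase. By (E3), the failed tests of each phase therefore take
$$\lesssim\frac{L\ell}{\epsilon^2}\sum_{s,a}(\ell+Z^\sigma_{s,a})\lesssim\frac{LSA}{\epsilon^2}\ell^2$$
steps in total.

Put $C=LSA/\epsilon^2+L^3S^3A$. We have shown that $T\lesssim C\log^2(2CT/\delta)$. Since $\log^2x\lesssim\sqrt x$ for $x\ge1$, this gives $T\lesssim C^3/\delta$. Substituting back yields $T\lesssim C\log^2(2C/\delta)$. The bound holds at the end of every test and every iteration of Fill, each of which advances $t$. Hence the algorithm stops within the stated number of steps. ∎

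## E. Auxiliary Results

The first lemma is a variant of the inequality for restricted value functions in Chen et al. (2023). Its logarithm does not involve the number of states.

**Lemma 7.** *Let $\hat p$ be the empirical law of $n$ independent draws from a law $p$ on a countable set, and let $u\ge\max\{n,3\}$. With probability at least $1-9/u$, for all $j\ge1$ and all $f$ constant outside a set of at most $j$ points,*
$$|(p-\hat p)f|\le2\sqrt{h\operatorname{Var}_pf}+h\operatorname{sp}f,\qquad h=\frac{18j\log u}{n}.$$

*Proof.* For a set $E$, put $d(E)=|\sqrt{\hat p(E)}-\sqrt{p(E)}|$. Chernoff's bound states that $\Pr(n\,\mathrm{kl}(\hat p(E),p(E))>z)\le2e^{-z}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, we get $\Pr(n\,d(E)^2>z)\le2e^{-z}$.

Call a point *heavy* if its probability is at least $u^{-3}$, and *light* otherwise. There are at most $u^3$ heavy points. Consider two events.

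1. For every $i\ge1$, every set $E$ of $i$ heavy points satisfies $d(E)^2,d(E^c)^2\le4i\log u/n$. This fails with probability at most $\sum_i4u^{3i}u^{-4i}\le8/u$.
2. No light point is drawn twice. This fails with probability at most $n^2u^{-3}\le1/u$.

Assume both. Each light point then has mass at most $1/n$ under both $p$ and $\hat p$. Adding at most $j$ light points to a set increases both square roots by amounts in $[0,\sqrt{j/n}]$, so it changes $d$ by at most $\sqrt{j/n}$. The same holds for removing them. Thus every set $E$ of at most $j$ points satisfies
$$d(E)^2,\ d(E^c)^2\le9j\log u/n.$$

Partition the space into the exceptional points of $f$, taken singly, and one remaining cell. Then $f$ is constant on each cell $E$, and $\sum_Ed(E)^2\le h$. Hence
$$|(p-\hat p)f|\le\sum_E\Big(2\sqrt{p(E)}\,d(E)+d(E)^2\Big)|f(E)-pf|\le2\sqrt{h\operatorname{Var}_pf}+h\operatorname{sp}f$$
by Cauchy–Schwarz. ∎

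**Lemma 8.** *Let $\|V_g^\pi\|\le D$, $c:\mathcal S\to[0,1]$ and $z>0$. With probability at least $1-2e^{-z}$, the average of $\sum_{j<\tau}c(Y_j)$ over $m$ independent rollouts is within $D(2\sqrt{z/m}+z/m)$ of $\langle c\rangle$.*

*Proof.* We use Kac's moment argument. For every integer $q\ge1$,
$$\tau^q\le q!\,\#\{(j_1,\dots,j_q):0\le j_1\le\dots\le j_q<\tau\}.$$
Sum over the indices from last to first. By the Markov property, each contributes a factor at most $D$ in expectation. So $X=\sum_{j<\tau}c(Y_j)$ satisfies $\mathbb E|X|^q\le q!\,D^q$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states the following. If $\mathbb E|X|^q\le\frac{q!}{2}\theta D^{q-2}$ for all integers $q\ge2$, then the mean of $m$ independent copies is within $\sqrt{2\theta z/m}+Dz/m$ of $\mathbb EX$ with probability at least $1-2e^{-z}$. Take $\theta=2D^2$. ∎
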